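# Sharp Convergence Rates for Scheduled Sinusoidal Nash Equilibrium Seeking in Non-Cooperative Differential Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast sinusoidal extremum seeking can reach a Nash equilibrium (NE) of an $N$-player differential game without steady-state oscillation. The players use fixed stable linear filters. Their dither amplitudes, a common gain and a common time scale follow arbitrary preassigned nonincreasing schedules. For every choice of filters there is a game in which no schedule gives an error $o(t^{-2/3})$, except from a null set of initial states. For $N\ge2$ and the usual washout filters with small cut-off, the barrier is $t^{-1/2}$. With suitable demodulation phases, and notch filters for the faster rate, both rates are attained locally in every game with an exponentially stable plant and a diagonally dominant NE. For independent first-order actuators, constant frequencies, proportional amplitudes and small gains, we find an exact threshold. Filters of total order below $N(2N-1)$ are limited to $t^{-2/3}$ in almost every game, whereas order $N(2N-1)$ suffices for the optimal rate $1/t$. Finally, with standard filters and a generic plant, exponentially growing gains give convergence only from a null set.

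## 1. Introduction

In markets, sensor networks and power systems, agents often act on a shared plant and observe only their own payoffs. Extremum seeking (ES) suits this situation because it needs no model. Its stability was established in [2], and in [3] it was extended to non-cooperative games. These schemes keep oscillating around the equilibrium.

One way to remove the oscillation is to adapt the dither amplitude. In [4], the amplitude is driven by the high-pass filtered payoff. Zahedi, Khayatian, Arefi and Yin [1] carried this law over to differential games and claimed exponential convergence to the NE. However, such a loop has a whole manifold of rest points, as shown in [5] and acknowledged in [1, Remark 3]. The NE therefore cannot attract a full neighborhood. Other laws for a single objective give practical [6] or asymptotic [7] convergence.

A second way is to schedule the parameters in advance. Vanishing gains and amplitudes were used for discrete-time Nash seeking in [8]. The closest work to ours is that of Haring and Johansen [9], who obtain asymptotic convergence for one objective on a nonlinear plant by letting amplitudes, frequencies and gains decay. In [10], an exponentially decaying dither is paired with an exponentially growing gain, which gives exponential convergence for a static map. The fast rates in [11] are obtained at a fixed amplitude, and their limit is in general biased. We know of no earlier result that identifies the best possible rate for scheduled schemes in games.

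In this paper we keep the game and the loop of [1], replace its amplitude law by free schedules, and find that rate. Two biases decide it. The first comes from the plant's response at the dither frequency, whose role in ES is known [12]. The second is specific to games. A dither enters an opponent's payoff, puts a ripple on the opponent's action, and returns through the first player at the opponent's own frequency. We call this the *echo*. It has the same effect as the signal injected deliberately in the deception schemes of [13], and it does not shrink relative to the dither.

The exponents can be guessed as follows. With frequency scale $\varepsilon$, gain $k$ and amplitude $\alpha$, the two biases have sizes $\varepsilon^2$ and $k^2$. Learning requires $k\varepsilon\alpha\gtrsim1/t$. Hence $\alpha+\varepsilon^2+k^2\gtrsim t^{-1/2}$.

Our contributions, for fixed filters and preassigned schedules with a common gain and time scale, are the following.

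- For nonincreasing schedules, the optimal worst-case rate over the games of [1] is $t^{-1/2}$ with phase-compensated washout filters of small cut-off ($N\ge2$), and $t^{-2/3}$ with the best filters (Theorem 1).
- For independent first-order actuators, constant frequencies, proportional amplitudes and small gains, the generic optimal rate jumps from $t^{-2/3}$ to $1/t$ exactly at total filter order $N(2N-1)$ (Theorem 2).
- With standard filters, exponentially growing gains as in [10] almost never give convergence on a generic plant (Theorem 3).

Section 2 describes the game and the schemes, and Section 3 contains the results and proofs. Section 4 applies them to the duopoly of [1]. Sections 5 and 6 discuss their scope and conclude.

## 2. Preliminaries

Consider the game
$$\dot x=f(x,u),\qquad J_i=J_i(x),\quad i=1,\dots,N,\tag{1}$$
where $x\in\mathbb R^n$, $u\in\mathbb R^N$, and $f$ and $J$ are smooth. Player $i$ chooses $u_i$ and measures $J_i$. We use the assumptions of [1], and need them only near the NE $u^*$.

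**Assumption 1.** There is a smooth map $l$ such that $l(u)$ is a locally exponentially stable equilibrium of (1) for each constant $u$.

**Assumption 2.** The steady-state payoffs $h=J\circ l$ satisfy $\partial_ih_i(u^*)=0$. The matrix $\Delta=(\partial_j\partial_ih_i(u^*))_{ij}$ has a negative diagonal and is strictly row diagonally dominant.

We shift coordinates so that $u^*=0$ and $l(0)=0$. The numbers $c_{ij}=\partial_jh_i(0)$, $i\neq j$, are the *externalities*.

The players run
$$\dot\tau=\varepsilon(t),\qquad u_i=\hat u_i+a_i(t)\sin(\omega_i\tau+\phi_i),\qquad \hat u_i'=k(t)\,L_i\big[\sin(\omega_i\tau+\psi_i)\,H_i[J_i]\big],\tag{2}$$
where $\tau(0)=0$ and a prime denotes $d/d\tau$. The filters $H_i,L_i$ are real, proper, stable rational functions, realized minimally in the time $\tau$. The filters, frequencies and phases form the *design*. Its *order* is the sum of the degrees of all $2N$ filters. Every design is required to satisfy the following condition.

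**Assumption 3.** The $\omega_i$ are positive and distinct, and $\omega_i\ne\omega_j+\omega_m$ for all $i,j,m$. Moreover $H_i(0)=0$ and
$$\theta_i:=\tfrac12L_i(0)H_i(\mathrm i\omega_i)e^{\mathrm i(\phi_i-\psi_i)}\neq0 .$$

The *washout design* has $H_i=s/(s+\omega_{hi})$ and $L_i=K_i>0$. With $\psi_i=\phi_i$ it is the loop of [1] without its amplitude law. With $\psi_i=\phi_i+\arctan(\omega_{hi}/\omega_i)$ we call it *compensated*, and then $\theta_i>0$.

A *schedule* consists of nonincreasing $C^1$ functions $\varepsilon,k:[0,\infty)\to(0,1]$ and $a_1,\dots,a_N\ge0$, with $\int_0^\infty\varepsilon\,dt=\infty$. The upper bound $1$ is a normalization, since constants can be moved into the design. Put $\alpha=\sum_ia_i$. As in [1, Theorem 2], the error includes the remaining oscillation:
$$E(t)=|x(t)|+|\hat u(t)|+\alpha(t).$$

A property *almost never holds* if the initial states of (1)–(2) whose solutions exist for all $t\ge0$ and have that property form a Lebesgue null set. A rate $t^{-\gamma}$ is *attainable* in a game if some schedule with equal amplitudes gives $E=O(t^{-\gamma})$ from all initial states near the rest point at the NE.

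We now derive the error system. Let $(A_H,B_H,C_H,D_H)$ and $(A_L,B_L,C_L,D_L)$ realize $H=\operatorname{diag}H_i$ and $L=\operatorname{diag}L_i$, with states $p$ and $q$. Write $S=\operatorname{diag}\sin(\omega_i\tau+\psi_i)$ and $\Sigma=\operatorname{diag}\sin(\omega_i\tau+\phi_i)$, and define
$$v=\hat u,\quad \xi=x-l(v),\quad \tilde p=p+A_H^{-1}B_Hh(v),\quad z=(\xi,\tilde p,q),\quad y=J(l(v)+\xi)-h(v).$$
Since $H(0)=0$, the output of $H$ is $C_H\tilde p+D_Hy$. With $I_\varepsilon=\operatorname{diag}(\varepsilon I,I,I)$ we obtain
$$v'=k\,g(\tau,v,z),\qquad I_\varepsilon z'=F(\tau,v,z,a)+kI_\varepsilon\mathcal D(v)\,g(\tau,v,z),\tag{3}$$
where $g=C_Lq+D_LS(C_H\tilde p+D_Hy)$ and
$$F=\begin{pmatrix}f(l(v)+\xi,\,v+\Sigma a)\\ A_H\tilde p+B_Hy\\ A_Lq+B_LS(C_H\tilde p+D_Hy)\end{pmatrix},\qquad \mathcal D=\begin{pmatrix}-\partial l(v)\\ A_H^{-1}B_H\,\partial h(v)\\0\end{pmatrix}.$$

Both $F$ and $g$ vanish at $z=0$, $a=0$, for every $v$. Let $\mathcal A=\partial_zF$, $\mathcal B=\partial_aF$ and $\mathcal C=\partial_zg$ there. The matrix $\mathcal A(\tau,v)$ is block lower triangular. Its diagonal blocks are Hurwitz and independent of $\tau$.

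The *small region* is $|v|,|z|,\alpha,k\le\delta$, for a sufficiently small $\delta$. The letters $c,C$ denote positive constants that depend on the game and the design, but not on the schedule or on $\delta$. Differential inequalities hold almost everywhere.

Choose Euclidean norms in which the three diagonal blocks of $\mathcal A(\tau,0)$ generate strict contractions. Add them with weights $1,\mu,\mu^2$ to form a norm $\|\cdot\|$. For small $\mu$, the off-diagonal blocks are absorbed by the decay of the preceding blocks. Since $\varepsilon'\le0$, for small $\delta$ we get
$$|I_\varepsilon\zeta'-\mathcal A(\tau,0)\zeta|\le C\delta|\zeta|+d\quad\Longrightarrow\quad\|I_\varepsilon\zeta\|'\le-c|\zeta|+Cd.\tag{4}$$
Also $\|I_\varepsilon\zeta\|\le C|\zeta|$. In particular, in the small region,
$$\|I_\varepsilon z\|'\le-c|z|+C\alpha.\tag{5}$$
If $E\to0$, then $z\to0$, because the filters are stable and $\tau\to\infty$.

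## 3. Main Results

### 3.1. Averaging analysis

Let
$$G_v(s)=\partial_xJ\,(sI-\partial_xf)^{-1}\partial_uf,$$
evaluated at $(l(v),v)$, so that $G_v(0)=\partial h(v)$. We write $G=G_0$.

Freeze $v$ and $\varepsilon$. For a trigonometric polynomial forcing $d(\tau)$, the equation $I_\varepsilon\partial_\tau Z=\mathcal AZ+d$ has a unique trigonometric polynomial solution. It is found block by block from the resolvents of the Hurwitz diagonal blocks, so it is smooth in $v$ and in $\varepsilon\in[0,1]$.

Let $Z_0$ be the solution for the forcing $\mathcal B$. Recursively, put $g_m=\mathcal CZ_m$ and let $Z_{m+1}$ be the solution for the forcing $I_\varepsilon\mathcal Dg_m$. The Appendix shows that these $N\times N$ matrices satisfy
$$g_0=L\big[S\,(H(s)G_v(\varepsilon s))[\Sigma]\big],\qquad g_{m+1}=L\Big[S\,\Big(\frac{H(s)}sG_v(\varepsilon s)\Big)[g_m]\Big],\tag{6}$$
where brackets denote steady-state responses.

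Let $\langle\cdot\rangle$ denote the mean in $\tau$. By Assumption 3, no sum $\pm\omega_i\pm\omega_j\pm\omega_m$ vanishes, so $\langle g_1\rangle=0$. Hence
$$R(v,\varepsilon,k):=\langle g_0+kg_1+k^2g_2\rangle=\operatorname{diag}\operatorname{Re}\big(\theta_iG_{v,ii}(\mathrm i\varepsilon\omega_i)\big)+k^2\langle g_2\rangle.\tag{7}$$
Put $\rho(v,\varepsilon)=\sup_\tau|g_0|$. Only finitely many frequencies occur, so
$$\rho\le C,\qquad |g_1|+|g_2|\le C\rho,\qquad \rho(v,\varepsilon)\le\rho(0,\varepsilon)+C|v|.$$

The entry $\langle g_2\rangle_{ji}$ is a sum over three-step paths from player $i$ to player $j$. The echo is the path $i\to j\to i\to j$ with $i\neq j$. By the Appendix, at $v=0$ it contributes
$$\sum_{\sigma_1,\sigma_2=\pm1}b_{ji}^{\sigma_1\sigma_2}\,G_{ji}(\varepsilon s_1)\,G_{ij}(\varepsilon(s_1+s_2))\,G_{ji}(\varepsilon s_2),\tag{8}$$
where $s_1=\mathrm i\sigma_1\omega_i$, $s_2=\mathrm i\sigma_2\omega_j$ and
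$$b_{ji}^{\sigma_1\sigma_2}=\frac{L_j(0)}{16}\,e^{\mathrm i\sigma_1(\phi_i-\psi_i)}H_j(s_1)\,\frac{L_j(s_1+s_2)H_i(s_1+s_2)}{s_1+s_2}\,\frac{L_i(s_2)H_j(s_2)}{s_2}.\tag{9}$$
At $\varepsilon=0$, (8) equals $\beta_{ji}c_{ji}^2c_{ij}$, where $\beta_{ji}=\sum b_{ji}^{\sigma_1\sigma_2}$ is real and depends only on the design. For the washout design, compensated or not,
$$\beta_{ji}\longrightarrow\frac{K_iK_j^2}{4(\omega_i^2-\omega_j^2)}\ne0\qquad\text{as the cut-offs tend to }0.\tag{10}$$

The next lemma justifies the averaging without assuming that the schedule varies slowly.

**Lemma 1.** *Let $\Lambda=|\alpha'|+\alpha(|k'|+|\varepsilon'|)$. Along any solution in the small region there are absolutely continuous functions $w$ and $U$ such that*
$$|w-v|\le Ck\alpha,\qquad 0\le U\le Ck(\|I_\varepsilon z\|+\alpha),$$
$$|w'-kR(v,\varepsilon,k)a|+U'+cU\le C\big[k\alpha\big(\alpha+k^3\rho(v,\varepsilon)\big)+\Lambda\big].\tag{11}$$

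*Proof.* The matrix $Z=Z_0+kZ_1+k^2Z_2$ satisfies
$$I_\varepsilon\partial_\tau Z=(\mathcal A+kI_\varepsilon\mathcal D\mathcal C)Z+\mathcal B-k^3I_\varepsilon\mathcal Dg_2 .$$
Put $\tilde z=z-Za$. Monotonicity gives $|a'|\le|\alpha'|$, and (3) gives $|v'|\le Ck|z|$. By Taylor's formula,
$$I_\varepsilon\tilde z'=(\mathcal A+kI_\varepsilon\mathcal D\mathcal C)\tilde z+O(|z|^2+\alpha^2+k^3\rho\alpha+\Lambda).$$
Since $|z|^2\le C(\delta|\tilde z|+\alpha^2)$, (4) yields
$$\|I_\varepsilon\tilde z\|'\le-c|\tilde z|+C(\alpha^2+k^3\rho\alpha+\Lambda).\tag{12}$$

Let $Y$ be the zero-mean primitive in $\tau$ of $\mathcal CZ-R$, and put $w=v-kYa$. We have
$$v'=k\mathcal CZa+O(k|\tilde z|+k\alpha^2),\qquad (kYa)'=k(\mathcal CZ-R)a+O(\Lambda+k\alpha|z|).$$
Therefore $|w'-kRa|\le C(k|\tilde z|+k\alpha^2+\Lambda)$.

Take $U=C_1k\|I_\varepsilon\tilde z\|$ with $C_1$ large. By (12) and $k'\le0$, the sum $|w'-kRa|+U'+k|\tilde z|$ is bounded by the right side of (11). Finally, $k|\tilde z|\ge cU$. ∎

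### 3.2. Convergence rate analysis

We first show that any polynomial rate requires a minimum of excitation.

**Lemma 2.** *Suppose that $k(\infty)<\delta$ and $\int_T^{2T}k\varepsilon\alpha\,dt\to0$ as $T\to\infty$. Then, for every $\gamma>0$, $E=O(t^{-\gamma})$ almost never holds.*

*Proof.* Every solution with $E=O(t^{-\gamma})$ stays in the small region after some integer time $T_0$. It suffices to treat one $T_0$. Multiplying (5) by $k$ and integrating from time $T_0$ to time $t$ gives
$$\int k|z|\,d\tau\le C+C\int k\alpha\,d\tau=o(\log t).\tag{13}$$

Take two such solutions, with differences $\bar v,\bar z$, and put $m=|z^{(1)}|+|z^{(2)}|+\alpha$. Because $F$ and $g$ vanish at $z=0$, $a=0$, their $v$-derivatives are $O(m)$ on the segment between the solutions. Thus (3) and (4) give
$$|\bar v'|\le Ck(|\bar z|+m|\bar v|),\qquad \|I_\varepsilon\bar z\|'\le-c|\bar z|+Cm|\bar v|.$$
Let $\Phi=|\bar v|-C_1k\|I_\varepsilon\bar z\|$. For $C_1$ large and then $\delta$ small,
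$$\Phi'\ge k|\bar z|-Ckm|\bar v|\ge-Ckm\,\Phi .$$
If $\Phi(T_0)>0$, then (13) gives $|\bar v(t)|\ge\Phi(t)\ge t^{-o(1)}$. This contradicts $\bar v=O(t^{-\gamma})$.

Hence $|\bar v(T_0)|\le C|\bar z(T_0)|$. At time $T_0$, all these solutions therefore lie on a Lipschitz graph of codimension $N$. Its preimage under the flow is a null set. ∎

We next show that a fast solution leaves no room for this excitation when there is a bias.

**Lemma 3.** *Let $0<\gamma<1$, $\ell\in\mathbb R^N\setminus\{0\}$ and $c_0>0$. There is $k^*>0$, independent of the schedule, with the following property. If $k(\infty)<k^*$ and, for all large $t$,*
$$\ell\cdot R(0,\varepsilon,k)a\ \ge\ c_0\,\alpha\big[(k\varepsilon)^{\gamma/(1-\gamma)}+k^2\rho(0,\varepsilon)\big],\tag{14}$$
*then $E=o(t^{-\gamma})$ almost never holds.*

*Proof.* We may assume that $|\ell|=1$ and that at least one solution has $E=o(t^{-\gamma})$. We use this solution to verify the hypothesis of Lemma 2.

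For large $T$, let
$$\mathcal I=\{t\in[T,2T]:k\varepsilon\ge T^{\gamma-1}\}.$$
This set is empty or an interval starting at $T$. The rest of $[T,2T]$ contributes at most $T^\gamma\alpha(T)=o(1)$ to $\int k\varepsilon\alpha\,dt$.

Suppose that $\mathcal I$ is not empty. Then $\varepsilon\ge T^{\gamma-1}$ on $[T/2,T]$, so $\tau(T)-\tau(T/2)\ge T^\gamma/2$. By (5),
$$\|I_\varepsilon z(T)\|\le C\alpha(T/2)+Ce^{-cT^\gamma}.$$
Consequently $U(T)=o(T^{-\gamma})$. The same bound holds for $\sup_{\mathcal I}|w|$ and for $\int_{\mathcal I}\Lambda\,d\tau\le3\alpha(T)$.

On $\mathcal I$ we have $(k\varepsilon)^{\gamma/(1-\gamma)}\ge T^{-\gamma}$. Both $R$ and $\rho$ are Lipschitz in $v$, so (11) and (14) give
$$(\ell\cdot w-U)'\ge k\alpha\big[c_0T^{-\gamma}-CE+(c_0-Ck)k^2\rho(0,\varepsilon)\big]-C\Lambda .$$
For small $k^*$ and large $T$, the bracket is at least $c_0T^{-\gamma}/2$. Integration over $\mathcal I$ gives
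$$T^{-\gamma}\int_{\mathcal I}k\varepsilon\alpha\,dt=o(T^{-\gamma}).$$
Thus Lemma 2 applies. ∎

The last lemma provides the matching schedules.

**Lemma 4.** *Let $\gamma>0$ and $\gamma_1,\gamma_2\ge0$ have sum $1$. With $\hat t=t+t_0$, set*
$$\varepsilon=\hat t^{-\gamma_1},\qquad k=\kappa\,\hat t^{-\gamma_2},\qquad a_i=M\hat t^{-\gamma}.$$
*Suppose that there is a positive diagonal matrix $\Theta$ such that, for small $v$, $\kappa\le1$ and $\hat t\ge1$,*
$$|\langle g_0\rangle\mathbf 1-\Theta\Delta v|+k^2\rho(v,\varepsilon)\le C(|v|^2+k^2|v|+\hat t^{-\gamma}).\tag{15}$$
*If $\kappa$ is chosen small, then $M$ large, and then $t_0$ large, this schedule attains the rate $t^{-\gamma}$.*

*Proof.* By Gershgorin's theorem, $\Theta\Delta$ is Hurwitz. Choose a Euclidean norm $|\cdot|_*\le|\cdot|$ in which its flow contracts at a rate $2\nu>0$. By (7) and (15),
$$|R\mathbf 1-\Theta\Delta w|+k^3\rho\le C\big[(\delta+\kappa^2)|w|+\alpha+\hat t^{-\gamma}\big].$$
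Put $\Psi=|w|_*+U$. For small $\delta$ and $\kappa<\delta$, (11) gives, in the small region,
$$\Psi'\le-\nu ka_1\Psi+C\big[k\alpha(\alpha+\hat t^{-\gamma})+\Lambda\big].$$

Now $\varepsilon ka_1=\kappa M/\hat t$. Choose $M$ with $\nu\kappa M\ge2$. Then $\dot\Psi\le-2\Psi/\hat t+C_M\hat t^{-1-\gamma}$, with $C_M$ independent of $t_0$. Hence
$$\Psi(t)\le\Psi(0)(t_0/\hat t)^2+C_M\hat t^{-\gamma}.\tag{16}$$

Since $\partial_xf(0,0)$ is Hurwitz, small solutions of the plant satisfy
$$|x(t)|\le Ce^{-ct}|x(0)|+C\int_0^te^{-c(t-t_1)}|u(t_1)|\,dt_1.\tag{17}$$
The filters are stable. Thus (16) and (17) bound $|v|+|z|$ by $C(|v(0)|+|z(0)|)+C_Mt_0^{-\gamma}$. For small initial errors and large $t_0$, the solution therefore never leaves the small region. Then (16) and (17) give $E=O(t^{-\gamma})$. ∎

We can now determine the optimal rates on the whole class of games.

**Theorem 1.** *Fix a design satisfying Assumption 3.*

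*(a) There is a game satisfying Assumptions 1 and 2 in which, for every schedule, $E=o(t^{-2/3})$ almost never holds.*

*(b) If $N\ge2$ and $\beta_{12}\beta_{21}\ne0$, there is such a game in which, for every schedule, $E=o(t^{-1/2})$ almost never holds. By (10), this covers washout designs with small cut-offs.*

*(c) If all $\theta_i>0$, the rate $t^{-1/2}$ is attainable in every game satisfying Assumptions 1 and 2. If also $H_i(\mathrm i\omega_j)=0$ for all $j\ne i$ and $L_i(2\mathrm i\omega_i)=0$ for all $i$, the rate $t^{-2/3}$ is attainable.*

*Proof.* For the lower bounds, consider the game
$$\dot x_{i1}=u_i-x_{i1},\qquad\dot x_{i2}=x_{i1}-x_{i2},\qquad\dot x_{i3}=x_{i2}-x_{i3},$$
$$J_i=-\tfrac12x_{i1}^2+\sum_{j\ne i}c_{ij}x_{j1}+\mu_i(x_{i1}-x_{i2})+\nu_i(x_{i1}-2x_{i2}+x_{i3}).$$
Its steady-state payoffs are $h_i=-u_i^2/2+\sum_{j\ne i}c_{ij}u_j$. So $u^*=0$, $\Delta=-I$, and
$$G_{ii}(s)=\frac{\mu_is}{(1+s)^2}+\frac{\nu_is^2}{(1+s)^3}.$$
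If $\theta_i$ is real, put $e_i=2$, $\mu_i=0$ and $\nu_i=-\theta_i$. Otherwise put $e_i=1$, $\mu_i=-\operatorname{Im}\theta_i$ and $\nu_i=0$. In both cases, for small $\varepsilon$,
$$\operatorname{Re}\big(\theta_iG_{ii}(\mathrm i\varepsilon\omega_i)\big)\ge c\,\varepsilon^{e_i},\qquad|G_{ii}(\mathrm i\varepsilon\omega_i)|\le C\varepsilon^{e_i}.\tag{18}$$

It suffices to treat schedules with $\varepsilon,k\le\eta$ for one small $\eta>0$. Indeed, in the time $t/\eta$, the game $(f/\eta,\eta J)$ with an arbitrary schedule becomes the game $(f,J)$ with $\varepsilon$ and $k$ multiplied by $\eta$.

(a) Take all $c_{ij}=0$. Player 1 then forms a closed loop alone, and we apply the lemmas to this loop. By (18), $\rho(0,\varepsilon)\le C\varepsilon^{e_1}$. By (7), $R(0,\varepsilon,k)\ge(c-Ck^2)\varepsilon^{e_1}$. Since $(k\varepsilon)^2\le\varepsilon^{e_1}$, (14) holds with $\gamma=2/3$.

(b) Take $c_{12}=\beta_{21}$ and $c_{21}=\beta_{12}$, with all other externalities zero. Players 1 and 2 form a closed loop in which $G(0)$ is antidiagonal. Thus at $v=0$, $\varepsilon=0$ only the two echoes contribute to $\langle g_2\rangle$, and
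$$\langle g_2\rangle=\beta_{12}^2\beta_{21}^2\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
By (7) and (18), for small $\varepsilon$ and all $a_1,a_2\ge0$,
$$(1,1)\cdot R(0,\varepsilon,k)a\ge c(\varepsilon^2+k^2)(a_1+a_2).$$
Since $\varepsilon^2+k^2\ge2k\varepsilon$, (14) holds with $\gamma=1/2$.

In both cases Lemma 3 gives a null set for the subsystem, and hence for the whole system.

(c) The real part of $G_{v,ii}(\mathrm i\varepsilon\omega_i)$ is even in $\varepsilon$, so it equals $\partial_ih_i(v)+O(\varepsilon^2)$. With $\Theta=\operatorname{diag}\theta_i$,
$$\langle g_0\rangle\mathbf 1=\Theta\Delta v+O(|v|^2+\varepsilon^2).$$
Thus (15) holds with $(\gamma,\gamma_1,\gamma_2)=(\frac12,\frac14,\frac14)$.

Under the additional conditions, (6) shows that $g_0$ is diagonal and constant in $\tau$. Then $\rho=O(|v|+\varepsilon^2)$, and (15) holds with $(\frac23,\frac13,0)$. Lemma 4 completes the proof. ∎

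All the conditions in (c) are met by
$$H_i=\frac{s\prod_{j\ne i}(s^2+\omega_j^2)}{(s+1)^{2N-1}},\qquad\psi_i=\phi_i+\arg H_i(\mathrm i\omega_i),\tag{19}$$
together with $L_i=(s^2+4\omega_i^2)/(s+1)^2$.

### 3.3. Filter order analysis

Now let each player act through its own actuator:
$$\lambda_i\dot x_i=u_i-x_i,\qquad\lambda_i>0.\tag{20}$$
Then $G_{v,ij}(s)=\partial_jh_i(v)/(1+\lambda_js)$. In particular $G_{ii}=0$, so the plant causes no bias and the frequencies need not decay. The next theorem gives the exact cost of removing the echo.

**Theorem 2.** *Consider games with plant (20) satisfying Assumption 2, and a design satisfying Assumption 3. Consider schedules with $\varepsilon\equiv1$ and $a=\alpha(t)a^\circ$, where $a^\circ$ is a fixed positive vector.*

*(a) In every such game, if $k(\infty)$ is small enough, $E=o(1/t)$ almost never holds.*

*(b) Suppose that the design has order less than $N(2N-1)$. There is a null set of parameters $((c_{ij})_{i\ne j},\lambda)$ such that, in every game with parameters outside it, $E=o(t^{-2/3})$ almost never holds if $k(\infty)$ is small enough.*

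*(c) If all $\theta_i>0$, the rate $t^{-2/3}$ is attainable with $\varepsilon\equiv1$ in every such game. For the design (19) with $L_i=1$, which has order $N(2N-1)$, so is the rate $1/t$.*

*The thresholds on $k(\infty)$ depend only on the game, the design and $a^\circ$.*

*Proof.* (a) If some solution has $E=o(1/t)$, then $\int_T^{2T}k\alpha\,dt\le T\alpha(T)\to0$. Lemma 2 applies.

(b) We first show that $b_{ji}^{++}\ne0$ for some ordered pair $i\ne j$. Suppose not. By (9) and $\theta_j\neq0$, for each ordered pair one of the numbers
$$H_j(\mathrm i\omega_i),\qquad L_j(\mathrm i(\omega_i+\omega_j)),\qquad H_i(\mathrm i(\omega_i+\omega_j)),\qquad L_i(\mathrm i\omega_j)\tag{21}$$
vanishes. For a fixed player $m$, the $2(N-1)$ frequencies $\omega_j$ and $\omega_m+\omega_j$, $j\ne m$, are distinct by Assumption 3. Hence a given filter at a given frequency appears in (21) for only one ordered pair.

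The filters therefore have at least $N(N-1)$ conjugate pairs of nonzero imaginary zeros. They also have $N$ zeros at the origin. They are proper and nonzero, so the order is at least
$$2N(N-1)+N=N(2N-1),$$
a contradiction.

Fix a pair with $b_{ji}^{++}\neq0$. By (7), $R(0,1,k)a^\circ=k^2Q$, where $Q=\langle g_2\rangle a^\circ$. The entry $Q_j$ is a cubic polynomial in the externalities, with coefficients real analytic in $\lambda$. A path $m_0\to m_1\to m_2\to j$ produces the monomial $c_{jm_2}c_{m_2m_1}c_{m_1m_0}$. So only the echo produces $c_{ji}^2c_{ij}$. By (8), its coefficient is
$$a_i^\circ\sum_{\sigma_1,\sigma_2}\frac{b_{ji}^{\sigma_1\sigma_2}}{(1+\lambda_is_1)(1+\lambda_j(s_1+s_2))(1+\lambda_is_2)} .$$

The four values of $s_1+s_2$ are distinct and nonzero. As a rational function of $\lambda_j$, this sum therefore has a pole, and it does not vanish identically. Thus $Q\ne0$ outside a null set of parameters. For such parameters, (14) holds with $\ell=Q$ and $\gamma=2/3$, and Lemma 3 applies.

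(c) With $\Theta=\operatorname{diag}\big(\theta_i/(1+\lambda_i^2\omega_i^2)\big)$ we have $\langle g_0\rangle\mathbf 1=\Theta\Delta v+O(|v|^2)$. So (15) holds with $(\gamma,\gamma_1,\gamma_2)=(\frac23,0,\frac13)$.

For the design (19), $g_0$ is diagonal and its $i$th entry contains the factor $\partial_ih_i(v)$. Then $\rho=O(|v|)$, and (15) holds with $(1,0,0)$. ∎

### 3.4. Growing gain analysis

One might hope to escape these bounds by letting the gain grow, as in [10]. Put $\mathcal M=\partial_xJ(0)\,\partial_uf(0,0)$. Suppose that every $H_i(\infty)\ne0$ and that the $L_i$ have a common relative degree $r\in\{0,1\}$. Define
$$W(t)=L_\infty S(t)D_H\mathcal M,\qquad L_\infty=\lim_{s\to\infty}s^rL(s).$$

**Theorem 3.** *For such filters, let $\varepsilon\equiv1$ and $k=k_0e^{\chi t}$ with $k_0,\chi>0$. Let the amplitudes be continuous and tend to zero. If $W(t)$ is not nilpotent for some $t$, then $E\to0$ almost never holds.*

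The hypothesis holds whenever some $\mathcal M_{ii}\ne0$, since then $\operatorname{tr}W\not\equiv0$. For the plant (20) with $N\ge2$, it holds for almost all externalities. Indeed, at a time when $S$ is invertible, $\operatorname{tr}W^2$ is a nonzero polynomial in them.

*Proof.* Some $W(t_*)$ has an eigenvalue outside $(-\infty,0]$. Otherwise the zero-mean trigonometric polynomial $\operatorname{tr}W$ would be nonpositive, hence zero, and every $W(t)$ would be nilpotent. So there are $v_0\ne0$ and $\zeta$ with $\operatorname{Re}\zeta>0$ such that $W(t_*)v_0=\zeta^{r+2}v_0$. By almost periodicity, there is a sequence of times $T\to\infty$ along which $S(T)\to S(t_*)$.

Let $\mathcal X$ be the compact set of states, at a large integer time $T_0$, whose solutions stay within $\delta$ of the rest point afterwards. It suffices to show that $\mathcal X$ is null.

Put $\Gamma=k(T)^{1/(r+2)}$. Scale the difference of two solutions from $\mathcal X$ as
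$$X=(X_x,X_p,X_q,X_v)=(\bar x,\ \bar p,\ \Gamma^r\bar q,\ \Gamma^{-1}\bar v).$$
On $[T,T+\delta]$ it satisfies $\dot X=\Gamma\,(\mathcal N+O(\delta)+o(1))X$ for a constant matrix $\mathcal N$. To describe $\mathcal N$, write $B=\partial_uf(0,0)$ and $\Pi=S(t_*)(C_HX_p+D_H\partial_xJ(0)X_x)$. Then
$$\mathcal NX=\begin{cases}(BX_v,\ 0,\ 0,\ C_LX_q+D_L\Pi),&r=0,\\ (BX_v,\ 0,\ B_L\Pi,\ C_LX_q),&r=1.\end{cases}$$
In both cases $\zeta$ is an eigenvalue of $\mathcal N$, with $X_v=v_0$, $X_x=Bv_0/\zeta$ and $X_p=0$.

Split $X=X_++X_-$ along the spectral subspaces of $\mathcal N$ for positive and nonpositive real parts. In adapted norms, for small $\delta$ and large $T$, there is a fixed $b>0$ such that
$$\tfrac d{dt}|X_+|\ge b\Gamma(3|X_+|-|X_-|),\qquad\tfrac d{dt}|X_-|\le b\Gamma(|X_+|+|X_-|).$$
Thus $\frac d{dt}(|X_+|-|X_-|)\ge2b\Gamma(|X_+|-|X_-|)$. Since $|X(T+\delta)|\le C\Gamma$, we obtain
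$$|X_+(T)|\le|X_-(T)|+C\Gamma e^{-2b\delta\Gamma}.$$
So each slice of the scaled image of $\mathcal X$ parallel to the unstable subspace has diameter at most $C\Gamma e^{-2b\delta\Gamma}$. By Fubini's theorem, the image of $\mathcal X$ at time $T$ has volume at most $C\Gamma^Ce^{-2b\delta\Gamma}$.

The divergence of (1)–(2) is $\operatorname{tr}\partial_xf+\operatorname{tr}A_H+\operatorname{tr}A_L$, which does not involve $k$. Liouville's formula now gives
$$\operatorname{vol}\mathcal X\le Ce^{CT}\Gamma^Ce^{-2b\delta\Gamma}.$$
The right side tends to zero, because $\Gamma$ grows exponentially in $T$. ∎

**Remark 1.** In [10], the growing gain precedes a low-pass filter $\omega_l/(s+\omega_l)$. This is (2) with $L_i$ proportional to $1/(s+\omega_l+\chi)$. Theorem 3 therefore applies when each player uses that design, and also when $N=1$ and $\mathcal M\ne0$. It does not concern static maps.

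**Remark 2.** The barrier in Theorem 1(b) is generic when $a=\alpha a^\circ$ for a fixed positive $a^\circ$. Let $e=\min e_i$, with $e_i$ as in that proof. In any game, (7) gives vectors $P,Q$ with
$$R(0,\varepsilon,k)a^\circ=\varepsilon^eP+k^2Q+O(\varepsilon^{e+1}+k^2\varepsilon).$$
If $P$ and $Q$ are linearly independent, choose $\ell$ with $\ell\cdot P=\ell\cdot Q=1$. For small $\varepsilon(\infty)$ and $k(\infty)$, Lemma 3 then applies with $\gamma=1/2$ if $e=2$. If $e=1$, it applies with $\gamma=2/5$, since $\varepsilon+k^2\ge(k\varepsilon)^{2/3}$.

To see that independence is generic, pick $i$ with $e_i=e$ and $j\in\{1,2\}\setminus\{i\}$. Then $P_i$ is a nonzero multiple of $G_{ii}^{(e)}(0)$. If $\beta_{12}\beta_{21}\neq0$, then $Q_j$ is a nonzero polynomial in the externalities. So $P_iQ_j-P_jQ_i$ is a nonzero polynomial in the Taylor coefficients of $G$.

The rate $t^{-2/5}$ is attainable whenever all $\operatorname{Re}\theta_i>0$. This is Lemma 4 with $\Theta=\operatorname{diag}\operatorname{Re}\theta_i$ and $(\gamma,\gamma_1,\gamma_2)=(\frac25,\frac25,\frac15)$.

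## 4. Numerical Example

Consider the duopoly simulated in [1]:
$$\dot x_1=-4x_1+x_1x_2+u_1,\qquad\dot x_2=-4x_2+u_2 .$$
With $y_1=x_1(4-x_2)$ and $y_2=4x_2$, its payoffs are
$$J_1=-y_1^2+\tfrac32y_1y_2-\tfrac5{32}y_1,\qquad J_2=-y_2^3+3y_1y_2 .$$
The NE satisfying Assumption 2 is $u^*=(25/64,\,5/8)$. Linearization there gives
$$c_{12}=\frac{75}{128},\qquad c_{21}=\frac{15}8,\qquad G_{11}=0,\qquad G_{22}(s)=-\frac{125}{656}\,\frac s{(s+4)(s+123/32)}.$$

Take the frequencies $(2,3)$ and cut-offs $(0.12,0.2)$ of [1]. With or without compensation, formula (22) of the Appendix gives
$$\beta_{12}\approx0.048\,K_1^2K_2,\qquad\beta_{21}\approx-0.049\,K_1K_2^2 .$$
In Remark 2 we have $P_1=0$. Also $P_2\ne0$, because the first two derivatives of $G_{22}$ at zero are nonzero. Finally, $Q_1=\beta_{12}c_{12}^2c_{21}a_2^\circ\ne0$. Hence $P$ and $Q$ are independent.

Among schedules with proportional amplitudes and small limiting $\varepsilon$ and $k$, the optimal rate in this duopoly is therefore $t^{-2/5}$ with the phases of [1], and $t^{-1/2}$ with compensated phases. The filters of Theorem 1(c) attain $t^{-2/3}$. Since $\mathcal M_{22}=-125/656\neq0$, an exponentially growing gain almost never gives convergence.

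## 5. Discussion

Theorem 2 resembles the internal model principle [14]. To beat $t^{-2/3}$ in its setting, the filters need one notch for each ordered pair of players, at a frequency that involves an opponent's dither. The players still need no model of the game, but they need information about one another's probing. Filtering out ripple is a familiar device in ES; moving averages serve this purpose in [15]. The new points here are that it is necessary and that its cost in filter states is known exactly.

The lower bounds concern the class (2) and are not limits for all payoff-based algorithms. They do not cover amplitudes generated by feedback, including the law of [1] itself. They also leave out time-varying or infinite-dimensional filters, increasing frequencies, gains with different time profiles for different players, and protocols in which players take turns. Unbounded gains other than exponential ones are not treated.

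## 6. Conclusion

We have found the optimal rates of oscillation-free sinusoidal Nash seeking with fixed filters and nonincreasing schedules. Over the differential games of [1], the rate is $t^{-1/2}$ for compensated washout filters with small cut-off and $t^{-2/3}$ for the best filters. With independent first-order actuators, constant frequencies, proportional amplitudes and small gains, the generic rate improves from $t^{-2/3}$ to $1/t$ exactly at total order $N(2N-1)$. With standard filters on a generic plant, exponentially growing gains do not remove these barriers.

## Appendix. Computation of the averages

**Formula (6).** Write $A=\partial_xf$ and $B=\partial_uf$ at $(l(v),v)$, so that $\partial l=-A^{-1}B$. The forcing $\mathcal B=(B\Sigma,0,0)$ gives $y=G_v(\varepsilon s)[\Sigma]$, which proves the formula for $g_0$.

The forcing $I_\varepsilon\mathcal Dg_m$ gives $\xi=\varepsilon(\varepsilon s-A)^{-1}A^{-1}B\,g_m$. By the resolvent identity,
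$$y=\frac{G_v(\varepsilon s)-G_v(0)}s\,g_m .$$
The same identity and $H(0)=0$ give $C_H(s-A_H)^{-1}A_H^{-1}B_H=H(s)/s$. Therefore
$$C_H\tilde p+D_Hy=H(s)y+\frac{H(s)}sG_v(0)g_m=\frac{H(s)}sG_v(\varepsilon s)\,g_m .$$
The singularities at $s=0$ are removable. Multiplying by $S$ and applying $L$ gives $g_{m+1}$.

**Formulas (8) and (9).** Expand each sine as $\sin\vartheta=\sum_{\sigma=\pm1}\sigma e^{\mathrm i\sigma\vartheta}/(2\mathrm i)$. Along the path $i\to j\to i\to j$, the final frequency is
$$(\sigma_1+\sigma_3)\omega_i+(\sigma_2+\sigma_4)\omega_j .$$
Since $\omega_i\ne\omega_j$, it vanishes only when $\sigma_3=-\sigma_1$ and $\sigma_4=-\sigma_2$. The four sines then contribute $e^{\mathrm i\sigma_1(\phi_i-\psi_i)}/16$. The successive complex frequencies are $s_1$, $s_1+s_2$, $s_2$ and $0$. Evaluating the transfer functions in (6) at these points gives (8) and (9).

**The washout design.** Here $H_i(s)/s=1/(s+\omega_{hi})$. Put $\Omega=\omega_{hi}+\mathrm i\omega_i$. Summing (9) over $\sigma_2$ and then over $\sigma_1$ gives
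$$\beta_{ji}=\frac{K_iK_j^2}{4(\omega_{hj}^2+\omega_j^2)}\operatorname{Re}\left[e^{\mathrm i(\phi_i-\psi_i)}\,\frac{\mathrm i\omega_i}{\omega_{hj}+\mathrm i\omega_i}\,\frac{\Omega\,\omega_{hj}-\omega_j^2}{\Omega^2+\omega_j^2}\right].\tag{22}$$
Letting the cut-offs tend to zero proves (10).
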